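# The minimax coverage error of prediction sets with gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a prediction set can attain a target coverage level $1-\alpha$ when it may be a union of $k$ intervals of non-conformity scores. We work in the model of Areces et al. (2024), where score densities are bounded and monotone. For every binary witness class of VC dimension $d$, every $n\ge d$, every $\alpha$ and every $k\ge3$, the minimax weighted conformal error is, up to numerical constants,
$$
\min\left\{\sqrt{\frac{\beta}{N}},\ \ \frac{\beta}{N^{1/3}k^{1/2}\log^{1/6}(e+N^{1/3}/k)},\ \ \frac{\beta}{N^{1/6}k}\right\},
$$
where $N=n/d$ and $\beta=\min\{\alpha,1-\alpha\}$. Score thresholds are therefore rate optimal exactly when $k\lesssim\beta(N/\log(1/\beta))^{1/3}$, and at high confidence levels three intervals can beat them polynomially. One estimator attains the rate for all witness classes at once. We also show that any estimator beating the threshold rate must, on some distribution, lose almost all of the reduction in length that the data offer.

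**Keywords:** Minimax Rates, Conformal Prediction, Sample-Conditional Coverage, Monotone Densities

## 1. Introduction

A conformal procedure usually fixes a score $s(x,y)$, estimates a threshold $q(x)$, and returns $\{y: s(x,y)\le q(x)\}$. The coverage of this set fluctuates with the sample. Areces et al. (2024) measure the fluctuation against a class of binary witnesses of VC dimension $d$, and show that no estimated threshold has worst-case error below order $\sqrt{\alpha(1-\alpha)d/n}$.

They also notice that an interval of scores can have exact coverage under two distributions whose quantiles differ. This defeats the usual two-point argument, but it does not improve the rate, and they leave open whether thresholds are optimal within larger families. At the other extreme, a sufficiently fine comb of intervals has nearly exact coverage without using any data.

Coverage accuracy can thus be obtained from two resources, samples and intervals. We ask how the two combine, and we answer the question up to numerical constants. Together they achieve more than either does alone. For fixed $\alpha$, the error stays of order $\sqrt{d/n}$ until $k$ reaches $(n/d)^{1/3}$, and afterwards it is of order $(d/n)^{1/6}/k$. For small $\alpha$ there is an intermediate regime, in which the freedom to choose where to cut gaps in the set is worth an additional logarithmic factor.

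### 1.1. Organization

Section 2 treats unions of intervals. It reviews earlier work and definitions (Sections 2.1 and 2.2), states matching lower and upper bounds (Sections 2.3 and 2.4), and compares them with the threshold rate (Section 2.5). Section 3 gives a bound on length that applies to arbitrary sets. The appendices contain the proofs.

## 2. Unions of score intervals

### 2.1. Overview

The coverage of an order-statistic threshold has a Beta law (Wilks, 1941; Vovk, 2012). Gibbs et al. (2023) introduce weighted coverage. Areces et al. (2024) prove lower bounds on its sample-conditional error for thresholds and single intervals. They and Duchi (2025) give upper bounds for linear spaces of witnesses.

Less is known about sets with many components. Liang et al. (2026) prove lower bounds for unions of $K$ intervals in an online problem with drift, which their algorithm matches up to logarithms when $K$ is constant. Ohn (2026) points out that a fine data-free union of boxes has negligible coverage error, and excludes such sets by a volume constraint. To our knowledge, the joint dependence on the sample size and the number of components has not been determined before.

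### 2.2. Formal problem definitions

We observe $n$ i.i.d. copies of $(X,S)$, where $X$ lies in a standard Borel space $\mathcal X$ and $S=s(X,Y)\in[0,1]$. Let $\mathcal F$ be the set of continuous nonincreasing densities $f:[0,1]\to[\frac12,\frac32]$. Let $\mathcal P$ contain the laws of $(X,S)$ whose conditional score densities all lie in $\mathcal F$. This is the class in Theorem 1 of Areces et al. (2024): their perfectability condition asks that quantile sets of scores be shortest at every level, which is monotonicity of the density.

A map $x\mapsto A(x)\subseteq[0,1]$ defines the prediction set $\{y:s(x,y)\in A(x)\}$. We write $\mathcal C_1$ for the threshold maps, allowing the empty set. We write $\mathcal I_k$ for the maps whose values are unions of at most $k$ intervals. For a class $\mathcal W$ of measurable functions $\mathcal X\to\{-1,1\}$, countable to avoid measurability questions, define
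$$
e_A(x)=\mathbb P(S\in A(x)\mid X=x)-(1-\alpha),\qquad D_{\mathcal W}(A)=\sup_{w\in\mathcal W}\mathbb E[w(X)e_A(X)],
$$
with $A$ held fixed. The minimax error over a family $\mathcal C$ is
$$
\mathfrak M_n(\mathcal C)=\inf_{\hat A\in\mathcal C}\ \sup_{P\in\mathcal P}\ \mathbb E\,D_{\mathcal W}(\hat A).
$$
Estimators may be randomized, and $D_{\mathcal W}$ is evaluated after the randomness has been drawn. Randomization is worth at most one observation: given $X_1$, the fractional part of $LS_1$ is within $1/L$ of uniform in total variation for every integer $L\ge 1$.

Throughout, $d=\mathrm{VC}(\mathcal W)\ge1$, $N=n/d$, $\beta=\min\{\alpha,1-\alpha\}$, and
$$
r_k(N)=\min\left\{\sqrt{\frac{\beta}{N}},\ \frac{\beta}{N^{1/3}k^{1/2}\log^{1/6}(e+N^{1/3}/k)},\ \frac{\beta}{N^{1/6}k}\right\}. \tag{1}
$$
The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve only numerical constants. We write $|B|$ for the Lebesgue measure of $B\subseteq[0,1]$.

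### 2.3. Minimax lower bound for unions of intervals

An Assouad construction with a fixed number of alternatives per covariate value cannot work here, because enough intervals can cover all of the alternatives exactly. We use two priors on staircase densities instead.

The first has about $N^{1/3}$ jumps whose positions the data cannot resolve, and it gives the last term of (1). The second has fixed jumps and random heights. Here an estimator may place its gaps in the few cells where the data happen to be most informative, so the posterior must stay diffuse in almost every cell simultaneously. Gaussian heights achieve this until they meet the monotonicity constraint. Keeping that constraint at a safe distance produces the logarithm.

**Theorem 1.** *For every $\mathcal W$ of VC dimension $d$, and all $n\ge d$, $k\ge1$ and $\alpha\in(0,1)$,*
$$
\mathfrak M_n(\mathcal I_k)\ge c\,r_k(n/d).
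$$

**Proof.** See Appendices A and B.1. ∎

### 2.4. A corresponding upper bound

All three terms are attainable, including the logarithm.

**Theorem 2.** *For all $n\ge1$, $k\ge3$ and $\alpha\in(0,1)$ there is an estimator $\hat A\in\mathcal I_k$ with the following properties.*

1. *For every $\mathcal W$ of VC dimension $d\le n$, $\ \sup_{P\in\mathcal P}\mathbb E\,D_{\mathcal W}(\hat A)\le C\,r_k(n/d)$.*
2. *For every law with atomless conditional score distributions, $\ \mathbb P(S_{n+1}\in\hat A(X_{n+1})\mid X_1,\dots,X_{n+1})=1-\alpha$.*

*There is also an estimator in $\mathcal C_1$ satisfying both statements with $\sqrt{\beta d/n}$ in place of $r_k(n/d)$.*

**Proof.** See Appendices B.2–B.4. ∎

Each term of (1) has its own rule. The first is attained by a randomized order statistic. The third is attained by a random comb whose teeth are finer where the estimated density falls quickly. This rule parallels stratified Monte Carlo integration (Haber, 1966) and its adaptive version for monotone functions (Novak, 1992).

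The middle term requires a new construction. Among many candidate gaps we select a pool whose probabilities, although unknown, are nearly *equal*. The whole pool then serves to calibrate their common probability, and we cut out only a few of its members. We select the pool through a random exponential tilt acting on many scales. Using a random linear field to reduce a variance is a familiar device in statistical mechanics; see Eldan (2020) for a general form.

To pass from one score distribution to a VC class, we randomize independently across cells of the covariate space. Such cellwise rounding is used for multicalibration by Noarov and Roth (2026) and Okoroafor (2026). The latter uses the gaps of a sorted sample and a chaining bound, as we do.

At covariate values absent from the sample, our estimator ignores the scores. This is why the second statement is compatible with the impossibility results of Vovk (2012) and Barber et al. (2021).

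### 2.5. When quantile score sets are optimal

Theorem 1 of Areces et al. (2024) gives $\mathfrak M_n(\mathcal C_1)\gtrsim\sqrt{\beta/N}$ for $N\ge C/\beta$. The last sentence of Theorem 2 matches this for every VC class, so we can locate the point at which thresholds cease to be optimal.

**Corollary 3.** *Let $k^\star=\beta\,(N/\log(1/\beta))^{1/3}$. Along any sequence of problems with $N\ge C/\beta$ and $k\ge3$,*
$$
\mathfrak M_n(\mathcal I_k)/\mathfrak M_n(\mathcal C_1)\to0\quad\text{if and only if}\quad k/k^\star\to\infty .
$$

**Proof.** Put $u=k/N^{1/3}$ and $\psi(u)=u\log^{1/3}(e+1/u)$. The squared ratio is of order $\min\{1,\beta/\psi(u),\beta/u^2\}$. We have $\psi(k^\star/N^{1/3})\asymp\beta$, and $L^{2/3}\psi(u)\le\psi(Lu)\le L\psi(u)$ for $L\ge1$. Hence the second entry vanishes exactly when $k/k^\star\to\infty$. The third is bounded below whenever $k\lesssim k^\star$. ∎

For example, at $\alpha=N^{-1/2}$ thresholds have error of order $N^{-3/4}$, while unions of three intervals have error of order $N^{-5/6}(\log N)^{-1/6}$.

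## 3. Arbitrary score sets

### 3.1. Overview

Under $\mathcal P$ thresholds are the shortest sets, so cutting gaps must cost length. A rule that returns $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, has expected length $1-\alpha$. We measure the saving over this rule by
$$
\mathrm{sav}_P(A)=1-\alpha-\mathbb E_P|A(X)|,
$$
and write $\mathrm{sav}^\star_P$ for the saving of the true conditional quantile sets. Ohn (2026, Theorem 4.2) proves coverage lower bounds for Hölder densities under a constraint on excess volume. The next result is in the same spirit, and it applies as soon as any fixed fraction of the saving is retained.

### 3.2. A lower bound on length

**Theorem 4.** *Let $n\ge d/\beta$ and $\rho\in(0,1]$. Suppose an estimator with arbitrary measurable values satisfies $\sup_{P\in\mathcal P}\mathbb E\,D_{\mathcal W}(\hat A)\le\rho\sqrt{\beta d/n}$. Then some $P\in\mathcal P$ has $\mathrm{sav}^\star_P\ge\beta/15$ and*
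$$
\mathbb E\,\mathrm{sav}_P(\hat A)\le90\sqrt\rho\ \mathrm{sav}^\star_P .
$$

**Proof.** See Appendix C. ∎

## 4. Discussion

Our results give two answers to the question of whether thresholds are optimal within larger families. For coverage error alone, they are optimal up to order $k^\star$ intervals and no further. Among estimators that always retain a fixed fraction of the oracle saving, their rate cannot be improved by sets of any shape. The rules behind Theorem 2 identify the limits of the coverage criterion. Their constants are large, and we do not propose them for practice.

Two cases remain open. For $k=2$ we prove the lower bound, but the threshold rule matches it only when $k^\star\gtrsim1$. For unimodal densities the lower bound persists, but our upper bound relies on monotonicity.

## References

F. Areces, C. Cheng, J. Duchi, and R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. In *Conference on Learning Theory*, 2024.

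R. F. Barber, E. Candès, A. Ramdas, and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2):455–482, 2021.

J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

I. Gibbs, J. Cherian, and E. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20:361–368, 1966.

J. Liang, Z. Ren, and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

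E. Novak. Quadrature formulas for monotone functions. *Proceedings of the AMS*, 115(1):59–68, 1992.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 2012.

S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1):91–96, 1941.

## Appendix A. Overview of lower bound techniques

In Appendices A and B, we let $B$ be the complement of the score set if $\alpha\le1/2$, and the score set itself otherwise. The target probability of $B$ is then $\beta\le1/2$. For maps in $\mathcal I_k$, the set $B$ has at most $2k$ boundary points in $(0,1)$.

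**Lemma 5.** *Let $\zeta_1,\dots,\zeta_M$ be independent and integrable. Let $\gamma_j\ge0$, and suppose $\zeta_j$ has density at most $1/\gamma_j$ whenever $\gamma_j>0$. Then $\mathbb E|z+\sum_j\zeta_j|\ge\frac1{12}(\sum_j\gamma_j^2)^{1/2}$ for every $z\in\mathbb R$.*

**Proof.** Take independent copies $\zeta_j'$. Symmetrization, Khintchine's inequality and Jensen's inequality give
$$
2\,\mathbb E\Big|z+\sum_j\zeta_j\Big|\ge\mathbb E\Big|\sum_j(\zeta_j-\zeta_j')\Big|\ge\frac1{\sqrt2}\Big(\sum_j(\mathbb E|\zeta_j-\zeta_j'|)^2\Big)^{1/2}.
$$
The density bound implies $\mathbb E|\zeta_j-\zeta'_j|\ge\gamma_j/4$. ∎

The next lemma reduces the problem to a single Poisson process. It has no additive remainder, which matters because $r_k$ can be arbitrarily small.

**Lemma 6.** *Let $g:[0,1]\to[0.99,1.01]$ be random and nonincreasing. Given $g$, let $\Xi$ be a Poisson process of intensity $\tau g$, where $\tau=8N$. Put*
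$$
\Psi(\Xi)=\inf_B\ \mathbb E\Big[\Big|\int(1_B-\beta)g\Big|\ \Big|\ \Xi\Big],
$$
*where $B$ has at most $2k$ boundary points in $(0,1)$. If $\mathbb P(\Psi\ge\psi)\ge3/4$, then $\mathfrak M_n(\mathcal I_k)\ge\psi/3$.*

**Proof.** Let $\mathcal W$ shatter $x_1,\dots,x_d$, and draw independent copies $(g_i,\Xi_i)$. Let $P_g$ have joint density $g_i(s)/Z$ at $(x_i,s)$, where $Z=\sum_i\int g_i\le1.01d$. The risk of an estimator is continuous in total variation, and $P_g$ is a limit of members of $\mathcal P$. So the risk at $P_g$ is at most the worst-case risk over $\mathcal P$. Shattering gives
$$
D_{\mathcal W}\ge Z^{-1}\sum_i\Big|\int(1_{B(x_i)}-\beta)g_i\Big|.
$$

Let $E$ be the event that the $d$ processes have at least $n$ points in total. Given $g$, the total is Poisson with mean at least $7.9n$, so $\mathbb P(E)\ge3/4$ by Chebyshev's inequality. On $E$, run the estimator on $n$ points chosen at random without replacement. Given $g$ and $E$, these are i.i.d. from $P_g$. Conditioning on the processes and on the estimator's randomness, we find that its worst-case risk is at least
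$$
\mathbb E[D_{\mathcal W};E]\ge\frac1{1.01d}\sum_i\mathbb E[\Psi(\Xi_i);E]\ge\frac{\psi}{2.02}.\qquad∎
$$

## Appendix B. Deferred proofs for unions of intervals

### B.1. Proof of Theorem 1

Put $m=N^{1/3}$. Both priors divide $[0,1]$ into $M$ cells of length $h=1/M$ and use one independent parameter per cell. The intensity in a cell depends only on its own parameter, so the parameters remain independent under the posterior.

**Random jump positions.** Take $M=\lceil m\rceil$ and $\delta=h/100$. Let $g(s)=1+\delta\sum_j1\{s\le U_j\}$, with $U_j$ uniform on cell $j$. On that cell, $g=b_j+\delta1\{s\le U_j\}$ for a constant $b_j\in[1,1.01]$. If $a_j$ is the cell's left endpoint, the log-likelihood of $U_j=u$ is, up to a constant,
$$
L_j(u)=\Xi((a_j,u])\log(1+\delta/b_j)-\tau\delta(u-a_j).
$$

Given $g$, this process is a martingale of variance at most $1.01\tau h\delta^2\le10^{-3}$ plus a drift of magnitude at most $\tau h\delta^2\le10^{-3}$. Call the cell good if $\sup_u|L_j(u)|\le1$. By Kolmogorov's inequality, each cell is good with probability at least $7/8$. By Markov's inequality, at least $M/2$ cells are good with probability at least $3/4$. In a good cell the posterior density of $U_j$ is at most $e^2/h$.

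On this event, fix $B$. At least $M/4$ good cells have at most $8k/M$ boundary points of $B$ in their interior. In such a cell,
$$
\zeta_j=\delta\int_0^{U_j}(1_B-\beta)
$$
is piecewise linear in $U_j$, with at most $1+8k/M$ pieces and slopes of magnitude at least $\delta\beta$. Its posterior density is therefore at most $e^2(1+8k/M)/(h\delta\beta)$. Lemmas 5 and 6 give
$$
\mathfrak M_n(\mathcal I_k)\gtrsim\frac{\beta}{\sqrt m\,(m+k)}.
$$
This proves the theorem when $T:=\log(m/k)$ is at most any fixed numerical constant $T_0$.

**Random heights.** Now let $T\ge T_0$, with $T_0$ large. Set
$$
R=4\sqrt T,\qquad M=\big\lfloor(\tau/(400R)^2)^{1/3}\big\rfloor\asymp mT^{-1/3},\qquad\sigma=(\tau h)^{-1/2}.
$$
Then $100k\le M\le m$ and $\sigma R\le h/400$. On cell $j$ put $g=b_j+\sigma\vartheta_j$, where $b_j=1+(M-j)h/200$ and $\vartheta_j$ is standard normal conditioned on $[-R,R]$. This $g$ is nonincreasing and takes values in $[0.99,1.01]$.

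Let $n_j$ be the count in cell $j$, and put $Y_j=(\sigma^2n_j-b_j)/(\sigma b_j)$. The posterior density of $\vartheta_j$ is proportional to $e^{-V}$ on $[-R,R]$, where
$$
V(\vartheta)=\frac{\vartheta^2}2+\frac\vartheta\sigma-n_j\log(b_j+\sigma\vartheta),\qquad V'(0)=-Y_j,\qquad1\le V''\le3(1+\sigma|Y_j|).
$$
Let $\omega_j$ be the maximum of this density. If $|Y_j|\le R$, then $V'$ vanishes at the minimizer of $V$ and $V''\le6$, so $\omega_j\lesssim1$. In all cases $|V'|\le|Y_j|$ at the minimizer. Hence $V$ stays within $3$ of its minimum on an interval of length $1/(1+|Y_j|)$, and so
$$
\omega_j^2\lesssim1+Y_j^2\,1\{|Y_j|>R\}.
$$

Write $b_jY_j=\vartheta_j+\sigma(n_j-\mathbb E[n_j\mid g])$. The Gaussian and Poisson moment generating functions give $\mathbb Ee^{t|Y_j|}\le2e^{2t^2}$ for $0\le t\le R$. Taking $t=R/4$ yields
$$
\mathbb E[Y_j^2;|Y_j|>R]\le2R^2e^{-R^2/8}\le e^{-T}=k/m .
$$
By Markov's inequality, with probability at least $3/4$,
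$$
\sum_{j\in\mathcal J}\omega_j^2\lesssim\#\mathcal J+k\qquad\text{for every set of cells }\mathcal J. \tag{2}
$$

On this event, fix $B$. If $\big||B|-\beta\big|>\beta/10$, then $|\int(1_B-\beta)g|\ge\beta/20\ge r_k(N)/20$ for every $g$.

Otherwise, let $\mathcal J$ be the set of cells meeting $B$ in positive measure. Then $\#\mathcal J\le1.1\beta M+2k\le0.57M$. The numbers $c_j=\int_{\text{cell }j}(1_B-\beta)$ satisfy
$$
\sum_{j\in\mathcal J}c_j=|B|-\beta\,\#\mathcal J/M\ge0.33\beta.
$$
Apply Lemma 5 to $\zeta_j=\sigma c_j\vartheta_j$, and then use Cauchy–Schwarz and (2). Up to a constant, the posterior loss is at least
$$
\sigma\Big(\sum_{j\in\mathcal J}\frac{c_j^2}{\omega_j^2}\Big)^{1/2}\gtrsim\frac{\sigma\beta}{\sqrt{\beta M+k}}\asymp\min\Big\{\sqrt{\frac\beta N},\frac{\beta}{m\,k^{1/2}T^{1/6}}\Big\}\ge r_k(N).
$$
Lemma 6 completes the proof. ∎

### B.2. Proof of Theorem 2

The main work is the following statement about a single score distribution. We prove it in Appendices B.3 and B.4.

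**Proposition 7.** *For $\nu\ge0$ and $k\ge3$, there is a randomized rule that maps $\nu$ i.i.d. draws from a law $Q$ on $[0,1]$ to a set $B$, with these properties:*

- *Both $B$ and its complement are unions of at most $k$ intervals.*
- *If $Q$ is atomless, then $\mathbb EQ(B)=\beta$.*
- *If $Q$ has a density in $\mathcal F$, then $\operatorname{Var}Q(B)\lesssim r_k(\nu+1)^2$.*

Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Partition it into cells $\Gamma$, consisting of the distinct observed values and the open intervals they delimit. In each cell apply Proposition 7 to the $\nu_\Gamma$ scores observed there, with independent randomization. Use the resulting set throughout the cell. The open intervals have $\nu_\Gamma=0$.

Given $X_1^n$, the errors $e_{\hat A}(x)$ are centered and independent across cells. Centering is the second statement of the theorem.

For the first statement, note that $r_k(z)$ is nonincreasing and $z\,r_k(z)^2$ is nondecreasing. For $x\in\Gamma$ we therefore have
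$$
\mathbb E[e_{\hat A}(x)^2\mid X_1^n]\lesssim v_\Gamma:=r_k(N)^2\Big(1+\frac N{\nu_\Gamma+1}\Big).
$$

Let $p_\Gamma=P_X(\Gamma)$ and $V=\sum_\Gamma p_\Gamma^2/(\nu_\Gamma+1)$. We claim that $\mathbb EV\le3/n$. An atom of mass $p$ has $\mathbb E[1/(\nu+1)]\le1/((n+1)p)$, so the singleton cells contribute at most $1/n$. The intervals contribute the probability that two fresh draws fall in the same interval. Such draws must be adjacent among all $n+2$ points when ties are broken at random, which has probability $2/(n+2)$.

Discard null cells and draw $\tilde X_\Gamma\sim P_X(\cdot\mid\Gamma)$ independently. Jensen's inequality gives
$$
\mathbb E[D_{\mathcal W}(\hat A)\mid X_1^n]\le\mathbb E\Big[\sup_w\sum_\Gamma p_\Gamma\,w(\tilde X_\Gamma)\,e_{\hat A}(\tilde X_\Gamma)\ \Big|\ X_1^n\Big].
$$
At most $d$ cells have $p_\Gamma>1/d$. By Cauchy–Schwarz, they contribute at most a constant times
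$$
\sum_{p_\Gamma>1/d}p_\Gamma\sqrt{v_\Gamma}\le r_k(N)\,(1+\sqrt{nV}).
$$

For the other cells we use the bound
$$
\mathbb E\sup_{w\in\mathcal W}\Big|\sum_j\varepsilon_jc_jw(x_j)\Big|\lesssim\Big(d\sum_jc_j^2\Big)^{1/2},
$$
valid for fixed points $x_j$, reals $c_j$ and independent signs $\varepsilon_j$. It is Dudley's inequality combined with the VC covering bound, applied to the measure with weights proportional to $c_j^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18). After symmetrization given the $\tilde X_\Gamma$, these cells contribute at most a constant times
$$
\Big(d\sum_{p_\Gamma\le1/d}p_\Gamma^2v_\Gamma\Big)^{1/2}\le r_k(N)\sqrt{1+nV}.
$$
Taking expectations proves the first statement. For $\mathcal C_1$, repeat the argument using the quantile rule below with $\varphi(s)=s$ and $b=1-\alpha$. ∎

### B.3. Proof of Proposition 7

In the rest of Appendix B, $m=(\nu+1)^{1/3}$, $\ell=\lfloor(k-1)/2\rfloor\asymp k$, and $T=\log(m/\ell)$. For an interval $W$, let $\bar f(W)$ and $\operatorname{osc}(W)$ denote the average and the oscillation of the density $f$ on $W$.

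**The quantile rule.** Suppose $\varphi(S)$ is atomless and $b\in(0,1)$. Round $(\nu+1)b$ at random to an adjacent integer $J$ with the same mean. Let $K=\{\varphi\le\lambda\}$, where $\lambda$ is the $J$th smallest observed value of $\varphi$. We take $\lambda=-\infty$ if $J=0$ and $\lambda=\infty$ if $J=\nu+1$. The moments of uniform order statistics, together with $\operatorname{Var}J\le(\nu+1)b(1-b)$, give
$$
\mathbb EQ(K)=b,\qquad\operatorname{Var}Q(K)=\frac{(\nu+1)b(1-b)+\operatorname{Var}J}{(\nu+1)(\nu+2)}\le\frac{2b(1-b)}{\nu+2}. \tag{3}
$$

**The comb rule.** A comb on $W$ with $L$ teeth and density $\theta$ is the set of $s\in W$ for which $L(s-\inf W)/|W|+U$ has fractional part below $\theta$, where $U$ is uniform on $[0,1]$. It has at most $2L$ components and contains each point with probability $\theta$. It also fills a fraction $\theta$ of each of the $L$ equal parts of $W$. For monotone $f$, this gives
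$$
|Q(\text{comb})-\theta Q(W)|\le\theta\,|W|\operatorname{osc}(W)/L. \tag{4}
$$

We construct a rule with $\mathbb EQ(B)=\beta$ and
$$
\operatorname{Var}Q(B)\lesssim\frac{\beta^2}{\ell^2\min\{m,\ell\}}. \tag{5}
$$
Let $M=\lfloor\min\{m,\ell/4\}\rfloor$. If $M\le1$, a comb on $[0,1]$ with $\ell$ teeth and density $\beta$ suffices.

Otherwise, form the histogram on $M$ equal cells. Let $\tilde f$ be its Euclidean projection onto the nonincreasing sequences in $[\frac12,\frac32]$. The true cell averages $\bar f_j$ lie in this convex set, so
$$
\mathbb E\sum_j(\tilde f_j-\bar f_j)^2\le M^2/\nu\le2/M.
$$
Extend both sequences by $\frac32$ at index $0$ and $\frac12$ at index $M+1$. Put $G_j=\bar f_{j-1}-\bar f_{j+1}$, and define $\tilde G_j$ in the same way from $\tilde f$. Then $G_j$ bounds the oscillation on cell $j$, while $\tilde G_j\ge0$ and $\sum_j\tilde G_j\le2$.

On cell $j$ use an independent comb of density $\beta$ with
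$$
L_j=\Big\lceil\frac{\ell}{4M}(1+M\tilde G_j)\Big\rceil
$$
teeth. Since $\sum_jL_j\le\ell$, the union and its complement each have at most $2\ell+1\le k$ components. Given the data, the cell errors are independent and centered. By (4), their magnitudes are at most
$$
\frac{4\beta}{\ell}\cdot\frac{G_j}{1+M\tilde G_j}\le\frac{4\beta}\ell\Big(\frac1M+|\tilde G_j-G_j|\Big).
$$
Summing their second moments proves (5).

**Combining the rules.** The third rule is supplied by the following lemma.

**Lemma 8.** *There is a numerical constant $T_0$ such that, if $T\ge T_0$, some rule has the first two properties in Proposition 7 and satisfies $\operatorname{Var}Q(B)\lesssim\beta^2/(\ell m^2T^{1/3})$ on $\mathcal F$.*

If $T\ge T_0$, this variance is at most a constant times the square of each of the last two terms of $r_k(\nu+1)$. If $T<T_0$, the same is true of (5). When the first term is the smallest, we instead use (3) with $\varphi(s)=s$ and $b=\beta$. ∎

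### B.4. Proof of Lemma 8

Form four disjoint folds of size $n_0=\lfloor\nu/4\rfloor$, and put $\tau=n_0/2\asymp m^3$. A numerical constant $\eta\in(0,1)$ is fixed in Step 3, after which $T_0$ is taken large. Note that $m\ge e^{T_0}$ and $T\le\log m$. Define
$$
M=\big\lceil(\tau/(\eta T))^{1/3}\big\rceil,\quad h=1/M,\quad R^2=\tau h^3,\quad t=\tau h^2,\quad\sigma^2=1/(\tau h).
$$
Then $4\le\eta T/8\le R^2\le\eta T$ and $M\ge\ell$. Moreover,
$$
th=R^2,\qquad\sigma^2=h/t=h^2/R^2\asymp m^{-2}T^{-1/3}.
$$
Our target variance is $O(\beta^2\sigma^2/\ell)$. If $\beta/\ell>h/600$, the quantile rule already attains it, so assume otherwise. Put
$$
z=\max\{\beta/\ell,\ hR^{-8}/600\},\qquad\theta=\beta/(\ell z)\le1.
$$
Let $I\ge1$ be the integer for which $y:=100^Iz$ lies in $(h/600,h/6]$. If $\theta<1$, then $100^I>R^8$, and hence $20^{I/2}\ge R^2$.

The rule below is defined for every $Q$. Statements involving $f$ assume that $Q$ has density $f\in\mathcal F$.

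**Step 1: candidate gaps.** Divide $[0,1]$ into $M$ equal cells. From the first fold, compute the histogram estimate of the average density on the central interval of length $2y/3$ in cell $j$. Clip it to $[\frac12,\frac32]$ and call it $\tilde f_j$. Let $W_0^j$ be the central interval of length $y/\tilde f_j\in[2y/3,h/3]$.

Draw independent uniform digits $c_1,\dots,c_I\in\{1,\dots,100\}$, shared by all cells. Let $W_i^j$ be the $c_i$th of the $100$ equal parts of $W_{i-1}^j$. The candidate gap $W_I^j$ has length $z/\tilde f_j$.

Write $W^-$ and $W^+$ for the adjacent left and right translates of $W$. For our windows these stay inside the cell. Define
$$
G_i^j=\frac{\bar f((W_i^{j})^-)-\bar f((W_i^{j})^+)}{\tilde f_j},\qquad\Delta_i^j=\frac{\bar f(W_i^j)-\bar f(W_{i-1}^j)}{\tilde f_j},\qquad\Delta^j=\sum_{i=1}^I\Delta_i^j .
$$
We drop the superscript when viewing these as functions of $j$. Monotonicity gives
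$$
0\le G_i\le G_{i-1},\qquad|\Delta_i|\le G_{i-1},\qquad|\Delta|\le G_0,\qquad\sum_jG_0^j\le2,\qquad\mathbb E_{c_i}G_i\le\frac{G_{i-1}}{50}. \tag{6}
$$
For the last inequality, sum over the $100$ parts. The sum telescopes to two differences, each at most $G_{i-1}$.

**Step 2: a tilt under which the candidates are alike.** Draw $U_1,\dots,U_I$ independently and uniformly from $[-1,1]$. Put $t_i=16^{-i}t$ and
$$
F_i=G_i+\frac{2G_{i-1}+U_i\Delta_i}{100},\qquad H=\sum_{i=1}^It_iF_i,\qquad\pi(j)\propto e^{-H^j}.
$$
By (6),
$$
G_i+\frac{G_{i-1}}{100}\le F_i\le G_i+\frac{3G_{i-1}}{100},\qquad\frac{tG_0}{1600}\le H\le tG_0 . \tag{7}
$$
At least half the cells have $G_0\le4h$, so
$$
\sum_je^{-H^j}\ge\tfrac12Me^{-4R^2}. \tag{8}
$$
Writing $\pi[\cdot]$ for the mean under $\pi$, we claim that
$$
\mathbb E\operatorname{Var}_\pi(\Delta)\lesssim\sigma^2,\qquad1\{\theta<1\}\,\mathbb E\,\pi[G_I^2]\lesssim\sigma^2. \tag{9}
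$$

To prove this, fix the first fold and any $U\in[-1,1]^I$. Let $\pi_i\propto\exp(-\sum_{i'\le i}t_{i'}F_{i'})$, so that $\pi_0$ is uniform and $\pi_i$ depends only on the digits $c_1,\dots,c_i$. Tilting a probability measure by $e^{-V}$ cannot increase the mean of $V$. With (6) and (7), this gives
$$
\mathbb E_c\,\pi_i[G_i]\le\mathbb E_c\,\pi_i[F_i]\le\mathbb E_c\,\pi_{i-1}[F_i]\le\tfrac1{20}\,\mathbb E_c\,\pi_{i-1}[G_{i-1}].
$$
Therefore $\mathbb E_c\,\pi_i[G_i]\le2h\,20^{-i}$. Applying the same fact to $V=\sum_{i'\ge i}t_{i'}F_{i'}$ gives
$$
t_i\,\pi[F_i]\le\pi[V]\le\pi_{i-1}[V]\le2t_i\,\pi_{i-1}[G_{i-1}].
$$
Thus, for every $U$,
$$
\mathbb E_c\,\pi[F_i]\lesssim h\,20^{-i}. \tag{10}
$$

Next, differentiation gives
$$
\frac{\partial}{\partial U_i}\pi[\Delta_i]=-\frac{t_i}{100}\operatorname{Var}_\pi(\Delta_i).
$$
Integrate over $U_i\in[-1,1]$, and bound the endpoint terms using $|\Delta_i|\le100F_i$ and (10). We obtain
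$$
\mathbb E\operatorname{Var}_\pi(\Delta_i)\lesssim h\,20^{-i}/t_i=\sigma^2(4/5)^i.
$$
Minkowski's inequality now proves the first half of (9).

For the second half, (7) and (8) give $\pi(G_0>uh)\le2e^{R^2(4-u/1600)}$, so $\pi[G_0^3]\lesssim h^3$. By Cauchy–Schwarz and (10),
$$
\mathbb E\,\pi[G_I^2]\le\big(\mathbb E\,\pi[G_I]\ \mathbb E\,\pi[G_0^3]\big)^{1/2}\lesssim h^2\,20^{-I/2}.
$$
When $\theta<1$, the right side is at most $h^2/R^2=\sigma^2$.

**Step 3: sampling from the tilt.** The measure $\pi$ depends on the unknown $f$, but $H^j$ is linear in $f$. Indeed, $H^j=-\tau\int u_jf$ for a known step function $u_j$ supported in cell $j$.

The kernel representing $F_i^j$ has $L^2$ norm $O(10^i/\sqrt h)$ and supremum norm $O(100^i/h)$. Since $\sum_i(10/16)^i<\infty$, we get $\|u_j\|_2\lesssim h^{3/2}$. Hence
$$
\tau\int u_j^2f\le C_1R^2,
$$
with $C_1$ independent of $\eta$. Also $\|u_j\|_\infty\lesssim100^Ih\lesssim R^8h$, so $\|u_j\|_\infty\le1$ for large $T_0$. We now fix $\eta=1/(4C_1+16)$.

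Draw $n'\sim\mathrm{Poisson}(\tau)$, and let $\Lambda_j=\prod_{i\le n'}(1+u_j(S_i))$, the product running over the second fold. For the analysis, extend this fold to an infinite sequence, so that its first $n'$ points form a Poisson process. Given Steps 1 and 2, the $\Lambda_j$ are independent and nonnegative, with
$$
\mathbb E\Lambda_j=e^{-H^j},\qquad\mathbb E\Lambda_j^2\le e^{-2H^j}/\kappa,\qquad\kappa:=e^{-C_1R^2}.
$$

Accept each cell independently with probability $\min\{1,\kappa\Lambda_j\}$. Since $H^j\ge0$ and $\min\{1,a\}\ge a-a^2/4$, the overall acceptance probability of cell $j$ lies in $[\frac34\kappa e^{-H^j},\kappa e^{-H^j}]$. Let $\mathcal A$ be the set of accepted cells. If $n'>n_0$, or if fewer than $\ell$ cells are accepted, let $\mathcal A$ contain all cells instead. Put $q=\#\mathcal A$.

By (8), for large $T_0$,
$$
\mu:=\kappa\sum_je^{-H^j}\ge\tfrac12Me^{-T/4}\ge2\sqrt{m\ell}=2\ell e^{T/2}.
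$$
Let $E_1$ be the event that $n'\le n_0$ and at least $\mu/2$ cells are accepted. Chernoff's bound gives $\mathbb P(E_1^c)\lesssim e^{-c\sqrt m}$. Since $h/z\le600R^8\le e^{T/2}$, we have $qz\ge\ell h$ on $E_1$. Finally, for nonnegative $Z^j$ determined by Steps 1 and 2, the upper bound on the acceptance probabilities gives
$$
\mathbb E\Big[\frac1q\sum_{j\in\mathcal A}Z^j;\,E_1\Big]\le2\,\mathbb E\,\pi[Z]. \tag{11}
$$

**Step 4: calibration and thinning.** From the third fold, compute the clipped histogram estimate $\hat f_j$ of $\bar f(W_0^j)$. Its mean squared error is $O(\sigma^2)$.

Regard $[0,1]$ as a circle, and let $s_j$ be the left endpoint of $W_I^j$. If $s_j$ is the last of the points $\{s_j:j\in\mathcal A\}$ preceding $s$, put
$$
\varphi(s)=\hat f_j\,\big((s-s_j)\bmod1\big)/z .
$$
This function is finite-to-one, so $\varphi(S)$ is atomless whenever $Q$ is. Apply the quantile rule to the fourth fold at level $qz<1$. The result $K=\{\varphi\le\lambda\}$ consists of $q$ disjoint, possibly empty, arcs $K_j$ starting at the points $s_j$. By (3), conditionally on everything preceding this calibration,
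$$
\xi:=\frac{Q(K)}{qz}-1\quad\text{has mean }0\text{ and variance at most }\frac1{\tau qz}. \tag{12}
$$

Choose $\ell$ of these arcs uniformly without replacement. On each chosen arc, place an independent comb with one tooth and density $\theta$. Let $B$ be the union of the combs. It has at most $2\ell$ arcs, so $B$ and its complement are unions of at most $2\ell+1\le k$ intervals.

Given the arcs $K_j$, the mean of $Q(B)$ is $\theta\ell\,Q(K)/q=\beta(1+\xi)$. Hence $\mathbb EQ(B)=\beta$ for every atomless $Q$.

**Step 5: the variance.** Put $\epsilon=m^{-3/4}$. Let $E_2$ be the event that

- $E_1$ holds;
- all the estimates $\tilde f_j$ and $\hat f_j$ are within $\epsilon$ of their targets;
- every accepted cell has $G_0^j\le\epsilon$.

By Bernstein's inequality, the second condition fails with probability at most $4Me^{-c\tau h\epsilon^2}$. By (7), the third fails with probability at most $Me^{-t\epsilon/1600}$. Since $\tau h\gtrsim m^2$ and $t\gtrsim m$, we have $\mathbb P(E_2^c)\lesssim e^{-cm^{1/4}}$.

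Work on $E_2$, and take $j\in\mathcal A$ and any threshold $0<\lambda\le5/4$. Since $\operatorname{osc}(W_0^j)\le\tilde f_jG_0^j$, we have $\hat f_j=\tilde f_j+O(\epsilon)$. The arc $K_j$ therefore has length $\lambda z/\hat f_j\le\frac32|W_I^j|$ and lies in cell $j$.

The quantity $\tilde f_jG_I^j$ is the integral against $-df$ of a trapezoid that equals $1$ on $W_I^j$ and falls linearly to $0$ across the two adjacent translates. This trapezoid is at least $1/2$ on $K_j\cup W_I^j$, so
$$
\operatorname{osc}(K_j\cup W_I^j)\le3G_I^j\le3\epsilon. \tag{13}
$$
In particular $f=\hat f_j+O(\epsilon)$ on $K_j$, and
$$
Q(\varphi\le\lambda)=\lambda qz\,(1+O(\epsilon)). \tag{14}
$$

Apply (14) at $5/4$. By Chernoff's bound, the calibrated threshold exceeds $5/4$ with conditional probability at most $e^{-c\tau qz}\le e^{-c'm^2}$. Let $E$ be the event that $E_2$ holds and the calibrated $\lambda$ is at most $5/4$. We always have $Q(B)\le\frac32\theta\lesssim\beta m^2$. Consequently,
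$$
\mathbb E[(Q(B)-\beta)^2;E^c]\lesssim\beta^2m^4e^{-cm^{1/4}}\lesssim\beta^2\sigma^2/\ell .
$$

On $E$, (14) gives $|\lambda-1|\lesssim|\xi|+\epsilon$. The intervals $K_j$ and $W_I^j$ share a left endpoint, and the ratio of their lengths is $\lambda\tilde f_j/\hat f_j$. By (13), their average densities differ by $O(\epsilon(|\xi|+\epsilon))$. Also $\bar f(W_I^j)=\bar f(W_0^j)+\tilde f_j\Delta^j$, with $|\Delta^j|\le\epsilon$. It follows that
$$
\frac{Q(K_j)}{\lambda z}=\frac{\bar f(K_j)}{\hat f_j}=1+\Delta^j+O\big(|\hat f_j-\bar f(W_0^j)|+|\xi|+\epsilon^2\big). \tag{15}
$$

Condition on everything except the final choice of arcs and combs. By the variance formula for sampling without replacement and (4), the conditional variance of $Q(B)$ is, for any number $b$, at most
$$
\frac{\theta^2\ell}q\sum_{j\in\mathcal A}\Big[(Q(K_j)-b)^2+1\{\theta<1\}\,|K_j|^2\operatorname{osc}(K_j)^2\Big].
$$
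Take $b=\lambda z(1+\pi[\Delta])$, and use (13), (15) and $\theta^2\ell z^2=\beta^2/\ell$. Adding the squared conditional bias $\beta^2\xi^2$, and then enlarging $E$ to $E_1$, we obtain
$$
\begin{aligned}
\mathbb E[(Q(B)-\beta)^2;E]\lesssim{}&\beta^2\,\mathbb E[\xi^2;E_1]+\frac{\beta^2}\ell\,\mathbb E\Big[\frac1q\sum_{j\in\mathcal A}\big((\Delta^j-\pi[\Delta])^2+1\{\theta<1\}(G_I^j)^2\big);E_1\Big]\\
&+\frac{\beta^2}\ell\,\mathbb E\Big[\frac1q\sum_{j\in\mathcal A}(\hat f_j-\bar f(W_0^j))^2+\epsilon^4\Big].
\end{aligned}
$$
The first term is at most $\beta^2\sigma^2/\ell$, by (12) and $qz\ge\ell h$. The second is $O(\beta^2\sigma^2/\ell)$, by (11) and (9). The third has the same order, because the third fold is independent of $\mathcal A$ and the windows, and $\epsilon^4=m^{-3}\lesssim\sigma^2$. ∎

## Appendix C. Proof of Theorem 4

Choose a continuous nonincreasing function $\phi$ on $[0,1]$ with
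$$
\int\phi=0,\qquad|\phi|\le\tfrac12,\qquad\int|\phi|\le\beta,\qquad\int_0^{1-\alpha}\phi\ge\beta/5 .
$$
A slight smoothing of $\frac12(1\{s\le1-\alpha\}-(1-\alpha))$ has these properties. Put $\eta=\frac12\sqrt{\rho/(\beta N)}\le\frac12$.

For $v\in\{0,1\}^d$, let $P_v$ make $X$ uniform on $d$ shattered points $x_i$, with score density $1+(1-\eta v_i)\phi$ at $x_i$. Then $P_v\in\mathcal P$. The interval $[0,1-\alpha]$ overcovers by at least $\beta/10$ and the density is at most $3/2$, so $\mathrm{sav}^\star_{P_v}\ge\beta/15$.

Let $u_i=\int_{\hat A(x_i)}\phi$, so that $|u_i|\le\beta$. Under $P_v$ the coverage error at $x_i$ is
$$
e_{v,i}=|\hat A(x_i)|-(1-\alpha)+(1-\eta v_i)u_i . \tag{16}
$$
If $v'$ differs from $v$ only in coordinate $i$, then $\eta|u_i|\le|e_{v,i}|+|e_{v',i}|$. The Kullback–Leibler divergence between the two sample laws is at most $2N\eta^2\int\phi^2\le\rho/4$, so their total variation distance is at most $\sqrt\rho$. Splitting $P_v^n$ into its overlap with $P_{v'}^n$ and the remainder gives
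$$
\mathbb E_v|u_i|\le\eta^{-1}\big(\mathbb E_v|e_{v,i}|+\mathbb E_{v'}|e_{v',i}|\big)+\beta\sqrt\rho .
$$

By shattering and the hypothesis, $d^{-1}\sum_i\mathbb E_v|e_{v,i}|\le\rho\sqrt{\beta/N}$ for every $v$. The average of $\mathbb E_v|u_i|$ over $i$ and $v$ is therefore at most $5\beta\sqrt\rho$. By (16), the average over $v$ of $\mathbb E_v\,\mathrm{sav}_{P_v}(\hat A)$ is at most
$$
\rho\sqrt{\beta/N}+5\beta\sqrt\rho\le6\beta\sqrt\rho .
$$
Some $v$ satisfies this bound, and $6\beta\le90\,\mathrm{sav}^\star_{P_v}$. ∎
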